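# Probabilistic Guarantees for Counterfactual Explanations Can Be Harder than Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking that a counterfactual explanation survives every plausible shift of a neural network's parameters is intractable. Marzari, Leofante, Cicalese and Farinelli therefore proposed to ask only that it survive a fraction $R$ of the shifts. We show that this relaxation can itself create intractability. We exhibit a class of ReLU networks, defined by layer sizes alone and having at most two neurons per layer, on which a closest counterfactual surviving *all* shifts can be computed in polynomial time. Yet for *every* fixed $R\in(0,1)$, it is NP-hard to decide whether some counterfactual survives a fraction $R$. It is even NP-hard to tell whether the best achievable fraction is close to 1 or close to 0. On the same class, a polynomial improvement on the $1/(1-R)$ cost of certification by sampling would give an exponential speed-up for general circuit satisfiability. Finally, removing the ReLUs reverses the picture: for linear networks of width two, worst-case guarantees are intractable, while sampling suffices to generate probabilistically robust counterfactuals.

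## 1 Introduction

A counterfactual explanation (CFX) tells a person who received an unfavourable automated decision what change would reverse it. A rejected loan applicant, for example, may be told what income would have led to approval. Acting on such advice takes time, and the model may be updated meanwhile. One therefore wants CFXs that remain valid under *plausible model shifts* (PMS), that is, under bounded changes to the model's parameters [10, 18].

Marzari et al. [14] showed that checking this property is intractable for ReLU networks. Their remedy is a probabilistic guarantee: the CFX should remain valid for a fraction $R$ of the shifted models. Their algorithm AP$\Delta$S tests this with $O(1/(1-R))$ samples at fixed confidence. They then use the test, with $R=0.995$, inside a search procedure that generates robust CFXs.

The search may miss robust CFXs, and the test becomes expensive as $R$ approaches 1. One might hope to remove both limitations, at least on architectures where the worst-case problem is already easy. In this paper, we show that this hope fails.

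In § 4, we consider *hourglass networks*, whose hidden layers have sizes $1,2,2,1,2,2,\dots,1$. We prove that generating a probabilistically robust CFX for them is NP-hard, and that beating the sampling test means beating exhaustive search for circuit satisfiability. In § 5, we give a polynomial-time algorithm that finds a closest *worst-case* robust CFX for these networks, whatever their weights. In § 6, we prove the opposite separation for linear networks. The two guarantees are thus computationally incomparable, already with one input feature and two neurons per layer:

| Generating a robust CFX | $R=1$ | Fixed $R\in(0,1)$, small tolerance $\varepsilon$ |
|---|---|---|
| ReLU hourglass networks | polynomial (Theorem 3) | NP-hard (Theorem 1) |
| Linear networks of width two | coNP-hard (Theorem 4) | $O(\varepsilon^{-2})$ samples (Proposition 5) |

## 2 Related Work

Robustness to bounded parameter changes was studied by Upadhyay et al. [18] and Jiang et al. [10], the latter obtaining worst-case guarantees through mixed-integer programming. The closest work to ours is [14], with its extended version [15]. Its hardness proof for PMS uses networks of unbounded width, and serves to motivate the probabilistic approach.

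Several recent papers give related lower bounds. Artelt et al. [1] prove inapproximability results for CFXs without a robustness requirement. Bournez et al. [3] prove that verification over an input interval is NP-complete at width four. Wurm [19] studies verification with uncertain parameters, including for linear networks of unrestricted width, and Soltanalian [17] shows that input verification stays hard after random parameter noise. To our knowledge, no class of architectures was known on which worst-case generation is easy while probabilistic generation is hard even approximately.

Chance constraints are known to be harder than robust constraints in other settings [16]. Computing the exact volume of a cube cut by a halfspace is #P-hard [6], but this difficulty disappears once a fixed tolerance is allowed. Chance-constrained linear programming is NP-hard when the instance specifies a finite distribution [13]. Our lower bound holds with an arbitrarily wide constant gap, for the uniform distribution used in [14].

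Our proofs borrow several ideas. Extracting digits with a network is a standard technique [2, 3]. Checking a witness in one pass by a random fingerprint follows Condon's treatment of the max word problem [4]. Storing a circuit's wires in the digits of one integer follows Karloff and Ruzzo [11]. Counting two kinds of breakpoints separately, as we do in § 5, resembles the analysis of time-dependent shortest paths in [7].

## 3 Background

**Classification model.** We consider fully connected feed-forward networks. The vector $\theta$ lists all weights and biases, including those equal to zero. The last layer is affine and computes a logit $F_\theta(x)$, and $\mathcal M_\theta(x)$ is its sigmoid. The network *accepts* $x$ if $\mathcal M_\theta(x)\ge0.5$, that is, if $F_\theta(x)\ge0$. Hidden neurons apply ReLU, except in *linear* networks, where they apply the identity. The *width* is the largest size of a hidden layer. Inputs range over a bounded box $\mathcal X\subset\mathbb R^d$. All data are rational and written in binary.

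**Robustness to model shifts.** We use the realizations of [14].

**Definition 1.** For $\delta>0$, let $\Delta_\delta=\{\theta':\|\theta'-\theta\|_\infty\le\delta\}$. A *realization* is a network with parameters in $\Delta_\delta$. For $\theta'$ uniform in $\Delta_\delta$, put
$$\operatorname{rob}(x')=\Pr[F_{\theta'}(x')\ge0].$$

**Definition 2.** Suppose $\mathcal M_\theta$ rejects $x$. A *CFX* for $x$ is a point $x'\in\mathcal X$ that $\mathcal M_\theta$ accepts. Its *cost* is $\|x'-x\|$, in the $\ell_1$ or $\ell_\infty$ norm. It is *$R$-robust* if $\operatorname{rob}(x')\ge R$.

The realizations rejecting $x'$ form a relatively open subset of $\Delta_\delta$. Hence $x'$ is 1-robust exactly when every realization accepts it, which is the worst-case notion called $\Delta$-robustness in [10, 14].

**Architectures.** Our classes restrict only the layer sizes. They place no condition on $\theta$ or $\delta$.

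**Definition 3.** A ReLU network is a *$k$-chain* if its first hidden layer has one neuron and at most $k$ neurons lie between any two consecutive single-neuron layers, the output layer included. An *hourglass network* has one input feature and hidden layers of sizes $1,2,2,1,2,2,\dots,1$.

Every hourglass network is a 4-chain.

## 4 Probabilistic Guarantees are Hard

### 4.1 Generating Robust CFXs

A method that always finds a robust CFX when one exists must solve the following problem.

> **Robust Counterfactual Problem, RCP($R$)**
>
> **Input:** a network $\mathcal M_\theta$, a box $\mathcal X$, a rejected input $x$, and $\delta>0$.
>
> **Output:** yes $\iff$ $x$ has an $R$-robust CFX.

**Theorem 1.** *Fix rationals $\delta>0$ and $\varepsilon\in(0,1/2)$. For hourglass networks with $\mathcal X=[0,1]$ that reject $x=0$, it is NP-hard to distinguish between the following cases:*

- *some CFX $x'$ has $\operatorname{rob}(x')\ge1-\varepsilon$;*
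- *every $x'\in\mathcal X$ has $\operatorname{rob}(x')\le\varepsilon$.*

*In particular, RCP($R$) is NP-hard on hourglass networks for every fixed $R\in(0,1)$.*

*Proof sketch.* The single-neuron layers act as one real register. A neuron whose parameters are all zero receives pure noise from the shift, and the next layer turns the sign of this noise into a fair coin. The binary digits of $x'$ encode a candidate solution of an Exact Cover instance. The network uses its coins to choose a hash function, and checks the hashed equations in one pass over the digits. A continuous function must misread digits near their boundaries, but the shift of the first bias makes this unlikely for every $x'$. The full proof is in §§ A.1–A.2. ∎

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method can be guaranteed to return even a $0.01$-robust CFX whenever a $0.995$-robust one exists. Otherwise we could take $\varepsilon=0.001$ and distinguish the two cases by sampling at the returned point.

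### 4.2 Certifying a Given CFX

We next ask whether inspecting the weights can reduce the cost of certification. We require very little of the algorithm. A *certifier* receives a network, $x'$, $\delta$ and $R\in[0.9,1)$. With probability at least $2/3$, it must refuse if $\operatorname{rob}(x')<R$, and certify if $\operatorname{rob}(x')\ge1-(1-R)^2$.

The test in AP$\Delta$S, run with $\lceil\ln3/(1-R)\rceil$ samples, is a certifier.

**Theorem 2.** *Fix a rational $\delta>0$. Given a Boolean circuit $C$ with $n$ inputs and a rational $\eta>0$, one can construct in polynomial time an hourglass network and an input $x'$ such that*
$$\Bigl|\,1-\operatorname{rob}(x')-\Pr_{\beta\in\{0,1\}^n}[C(\beta)=1]\,\Bigr|\le\eta .$$
*Consequently, if a certifier for hourglass networks runs in time $(1-R)^{-c}$ times a polynomial in the input length, then circuit satisfiability has a randomized algorithm running in time $2^{cn}\operatorname{poly}(|C|)$.*

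*Proof sketch.* Coins supply the circuit's inputs. Each gate owns one ternary digit of the register, which counts its true inputs. The next gate to be evaluated always owns the leading digit, so two comparisons suffice to read it. The full proof is in § A.3. ∎

Sampling achieves $c=1$. Any $c<1$ would improve exponentially on exhaustive search for unrestricted circuits, and a cost polynomial in $\log\frac1{1-R}$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Worst-Case Guarantees are Easy on the Same Networks

We now set $R=1$. The problem still has two alternating quantifiers, over inputs and over shifts. Moreover, a chain can fold its register repeatedly, so the robust inputs may form exponentially many components. Nevertheless, the problem becomes tractable.

**Theorem 3.** *Fix $k$. Given a $k$-chain with any number of input features, a box $\mathcal X$, a rejected input $x$ and $\delta>0$, one can compute a 1-robust CFX of minimum cost, or report that none exists, in deterministic polynomial time.*

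Let $z_0,\dots,z_L$ be the pre-activations of the single-neuron layers, so that $z_L$ is the logit. Since $\Delta_\delta$ is compact and connected, the values of $z_i$ at an input $x'$ form a closed interval $I_i(x')$. Choose $H$, of polynomial bit size, so that all these intervals lie in $[-H,H]$.

For a budget $D$, let $\mathcal X_D$ be the set of points of $\mathcal X$ within distance $D$ of $x$. We summarize all these points by one function,
$$r_i(m)=\min_{x'\in\mathcal X_D}\ \max_{z\in I_i(x')}|z-m|,\qquad m\in[-H,H].\tag{1}$$
This is the smallest radius of an interval centred at $m$ that contains some $I_i(x')$. In particular,
$$H-r_L(H)=\max_{x'\in\mathcal X_D}\ \min_{\theta'\in\Delta_\delta}F_{\theta'}(x').\tag{2}$$

> **Algorithm 1: Best worst-case logit within a budget**
>
> **Input:** a $k$-chain, $\delta$, and a nonempty $\mathcal X_D$.
>
> 1. Compute $r_0$.
> 2. For $i=1,\dots,L$:
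>    - cut $[-H,H]$ into the segments $S$ of Lemma 8;
>    - compute the contribution $r_S$ of each segment from $r_{i-1}$;
>    - set $r_i\leftarrow\min_S r_S$.
> 3. Return $H-r_L(H)$.

*Proof sketch of Theorem 3.* Each $r_i$ is piecewise linear. One step cuts its graph into a constant number of arcs, transforms each arc, and takes a lower envelope. The danger is that the envelope multiplies the number of pieces at every step. However, an envelope creates only concave corners, so the number of convex corners grows by a constant per step. The number of new pieces is in turn controlled by the number of convex corners. Binary search over $D$ completes the algorithm. The full proof is in § A.4. ∎

The reduction of Theorem 1 breaks at $R=1$ because a coin built from continuous functions must occasionally take values between 0 and 1. A probabilistic guarantee ignores these rare realizations, so the register can be concentrated on many separate values. A worst-case guarantee includes them, and they fill the gaps between those values.

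## 6 Without ReLUs the Order is Reversed

For linear networks, the probabilistic relaxation helps exactly as intended. The next theorem also shows that the hardness result of [14] needs neither wide layers nor a nonlinearity. Range computation for products of interval matrices was known to be NP-hard in unbounded dimension [12]; the proof below uses $2\times2$ matrices.

**Theorem 4.** *Fix a rational $\delta>0$. For linear networks of width two with one input feature, both RCP(1) and checking whether a given CFX is 1-robust are coNP-hard.*

*Proof.* Let the positive integers $a_1,\dots,a_n$ be an instance of the NP-complete problem Partition [8]. Put $A=\sum a_i$ and $\mu=1/(6A^2)$. Let $Q_i$ be the rotation of the plane by $\varphi_i=a_i/A$, and let $D_i=\operatorname{diag}(1,t_i)$.

Consider a template network whose first layer maps $x\in[0,1]$ to $(2-x,0)$. Its next $2n$ layers apply $D_1,Q_1,\dots,D_n,Q_n$, and its output is $1-\mu$ minus the first coordinate. Thus
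$$F(x)=1-\mu-(2-x)Y(t),\qquad Y(t)=e_1^{\top}Q_nD_n\cdots Q_1D_1e_1 .$$
The unshifted network has $t=0$. Suppose for now that only the weights $t_i$ shift, each within $[-1,1]$.

The function $Y$ is affine in each $t_i$, so its maximum is attained at some $t\in\{\pm1\}^n$. There each $D_i$ preserves or negates the current angle. Hence
$$\max_tY(t)=\max_{\epsilon\in\{\pm1\}^n}\cos\Bigl(\sum_i\epsilon_i\varphi_i\Bigr).$$
This equals 1 if a partition exists, and is otherwise at most $\cos(1/A)\le1-2\mu$. Also, $Y(0)=\prod_i\cos\varphi_i$ lies in $[1/2,\,1-2\mu]$. We obtain three facts:

- The unshifted network has $F(0)\le-\mu$ and $F(1)\ge\mu$.
- If a partition exists, one realization has $F\le-\mu$ on all of $[0,1]$.
- Otherwise, every realization has $F(1)\ge\mu$.

It remains to let every parameter shift by the same $\delta$. Take an integer $K\ge n$ with $\delta K^2\ge1$, and round the entries of the $Q_i$ to multiples of $1/K$. Rescale each neuron of layer $l$ by $\delta^lK^{2l}$, with one exception: both endpoints of a weight $t_i$ entering layer $l$ receive the power $K^{2l-1}$, keeping their own powers of $\delta$. Adjust the weights and biases accordingly.

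In template units, a shift of $\delta$ in a weight becomes a shift of $K^{e-e'}$, where $e$ and $e'$ are the exponents of $K$ at its source and target. This is exactly 1 for each $t_i$, and at most $1/K$ for every other weight. A bias in layer $l$ shifts by at most $\delta^{1-l}K^{1-2l}\le1/K$.

All template matrices have Euclidean operator norm at most 1, and all hidden states have norm at most 2. The error caused by rounding and by the extra shifts therefore satisfies $E_l\le(1+4/K)E_{l-1}+10/K$, and is $O(n/K)$ at the output. A suitable $K$ of polynomial bit size makes it smaller than $\mu$, preserving the signs in all three facts. ∎

**Proposition 5.** *Consider a linear network, or a ReLU network of width one, with one input feature. If an $R$-robust CFX exists, then $O(\varepsilon^{-2}\log\frac2{1-\alpha})$ sampled realizations suffice to find, with probability at least $\alpha$, an $(R-2\varepsilon)$-robust CFX of no greater cost.*

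*Proof.* Every realization is monotone in the input, so it accepts a closed half-line, everything, or nothing. Apply the Dvoretzky–Kiefer–Wolfowitz inequality [5] to the endpoints of the left and right half-lines separately. With probability at least $\alpha$, the empirical acceptance rate is within $\varepsilon$ of $\operatorname{rob}$ everywhere. Scan the endpoints and return the closest CFX whose empirical rate is at least $R-\varepsilon$. ∎

In particular, the width in Theorem 1 cannot be reduced to one.

## 7 Conclusions

We showed that replacing worst-case robustness by a probabilistic guarantee can turn a polynomial-time problem into an NP-hard one, for every fixed robustness level. On the same networks, polynomially improving the dependence of AP$\Delta$S on $1/(1-R)$ would speed up general circuit satisfiability. For linear networks of width two, the separation goes the other way.

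These lower bounds concern constructed networks whose weights can be exponentially large relative to $\delta$. Some such growth is necessary in Theorem 1. If the first weight is $w$, the shift of the first bias makes $\operatorname{rob}$ Lipschitz with constant $(|w|+\delta)/(2\delta)$. Sampling on a grid then distinguishes the two cases in time polynomial in the input length and $|w|/\delta$. We leave open whether Theorem 3 extends to all ReLU networks of width two.

## A Supplementary Material

### A.1 Running programs on hourglass networks

A *program* has one real register $s$ and $T$ instructions of the form
$$s\leftarrow as+b+c\beta,$$
with rational coefficients. The bit $\beta$ is either a fresh fair *coin* or a *test* $[s>\tau]$ with rational $\tau\ge0$. We regard an instruction with $c=0$ as using a coin.

Let $B\ge2$ be an integer bounding all $|a|$ and $|c|$. A run is *safe* if $s\in[0,B]$ throughout, no test is made while $\tau<s<\tau+1/B$, and the final value is 0 or 1.

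**Lemma 6 (Instruction gadget).** *Given a program, $B$, rationals $w_0,b_0$, and rationals $\delta,\eta>0$, one can construct in polynomial time an hourglass network with the following properties at every input $x$.*

1. *A uniformly random realization determines a start value*
$$s_0=\operatorname{ReLU}((w_0+u)x+b_0+u')$$
*and values for the coins. The variables $u,u'$ are uniform on $[-1,1]$, the coins are fair, and all are independent.*
2. *Outside an event of probability at most $\eta$, if the resulting run is safe, then the realization accepts $x$ exactly when the run ends with 1.*
3. *The same equivalence holds for the unshifted network, with $u=u'=0$ and all coins equal to 0.*

*Proof.* We first describe a template. Its first neuron is $\operatorname{ReLU}(w_0x+b_0)$. An instruction with a test uses three layers:
$$
\begin{aligned}
s_1&=\operatorname{ReLU}(s), & t_1&=\operatorname{ReLU}(s-\tau),\\
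s_2&=\operatorname{ReLU}(s_1), & t_2&=\operatorname{ReLU}(1-Gt_1),\\
s'&=\operatorname{ReLU}(as_2+b+c(1-t_2)).
\end{aligned}
$$
With $G=B$, a safe run has $1-t_2=[s>\tau]$. For a coin, the incoming weight and bias of $t_1$ are zero, and $G$ is specified below. The output is the final register value minus $1/2$.

**Scaling.** Give layer $l$ the scale $\kappa_l=\delta K^{l-1}$. That is, multiply the first layer's parameters by $\delta$, all later weights by $K$, and the biases of each later layer $l$ by $\kappa_l$. We measure activations in units of $\kappa_l$. The first neuron then has the stated value $s_0$. Later weights shift by at most $\delta/K$, and later biases by at most $1/K$.

As long as the preceding layer's values are at most $B+1$, the shift of a neuron's own parameters changes its pre-activation by at most
$$e=(2B+3)\max(\delta,1)/K.$$
Choose $K$, of polynomial bit size, so that $(4B^2)^Te\le1/4$.

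**Coins.** Suppose a coin's neuron $t_1$ lies in layer $l$. Let $\xi$ be its actual pre-activation, before division by $\kappa_l$, and define the coin as $\beta=[\xi>0]$.

Conditioned on all earlier layers, $\xi$ is a sum of two independent symmetric variables, one of them uniform on $[-\delta,\delta]$. It is therefore symmetric, with density at most $1/(2\delta)$. This proves property 1.

Put $\zeta=\eta\delta/T$ and $G=\kappa_l/\zeta$, so that $Gt_1=\operatorname{ReLU}(\xi)/\zeta$. The probability that some coin has $0<\xi<\zeta$ is at most $\eta$. Outside this event, $Gt_1=0$ when $\beta=0$, and $Gt_1\ge1$ when $\beta=1$. Hence $t_2$ is within $e$ of $1-\beta$. The value $t_1$ itself is at most $e$.

**Errors.** Suppose the run is safe and the register has error at most $E$ before an instruction. For either kind of instruction, $s_2$ has error at most $E+2e$, and $t_2$ has error at most $B(E+e)+e$. The next register value has error at most
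$$E'=B(E+2e)+B\bigl(B(E+e)+e\bigr)+e\le3B^2(E+e).$$
Thus $E'+e\le4B^2(E+e)$. Starting from $E=0$, induction bounds all these errors, and that of the output, by $1/4$. It also maintains the bound $B+1$ on the activations. The intended output is $\pm1/2$, which proves property 2.

In the unshifted network, every $\xi$ is zero and there are no errors. This gives property 3. ∎

### A.2 The proof of Theorem 1

Exact Cover asks, for a matrix $A\in\{0,1\}^{m\times n}$, whether $Ay=\mathbf1$ has a solution $y\in\{0,1\}^n$. It is NP-complete [8].

**The fingerprint.** Put $\eta=\varepsilon/6$. Let $2^h$ be the least power of two that is at least $m/\eta$, and let $p$ be the least prime exceeding $\max(2^h,n)$. For $\rho\in\{0,\dots,2^h-1\}$, define
$$P_y(\rho)=\sum_{j=1}^m\bigl((Ay)_j-1\bigr)\rho^{j-1}\pmod p.$$
If $Ay=\mathbf1$, this polynomial is zero. Otherwise it is nonzero modulo $p$, because its coefficients lie in $[-1,n-1]$. It then vanishes on at most a fraction $\eta$ of the values $\rho$.

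We can test $P_y(\rho)=0$ by reading $y$ once. Keep a state $q=p\rho+v$ with $0\le v<p$, starting from $v=0$. On reading $y_i$, add $y_i\sum_jA_{ji}\rho^{j-1}$ to $v$ modulo $p$. At the end, accept if $v\equiv\sum_j\rho^{j-1}\pmod p$.

There are $Q=p2^h$ states, which is polynomially many. For $i<n$, let $\pi_i(2q+y_i)$ be the next state. Let $\pi_n(2q+y_n)$ be 1 if the next state is accepting, and 0 otherwise.

**The program.** Take $w_0=8(2^n-1)$ and $b_0=4$. For every $x'\in[0,1]$ and every realization,
$$t=\frac{s_0}{8\cdot2^n}\in(0,1).$$
Let $y_1,\dots,y_n$ be the binary digits of $\lfloor2^nt\rfloor$, most significant first. Run the following program.

1. Set $s\leftarrow s/(8\cdot2^n)$.
2. For $j=0,\dots,h-1$, set $s\leftarrow s+p2^j\beta$ with a fresh coin. Now $s=p\rho+t$, with $\rho$ uniform and independent of $t$.
3. For $i=1,\dots,n$, first set $s\leftarrow2s+Q$. Then, for $j=2Q-1,\dots,0$ in decreasing order, set
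$$s\leftarrow s+(\pi_i(j)-Q-j)\,[s>Q+j].$$
4. Set $s\leftarrow[s>1]$.

Apply Lemma 6 with $B=\lceil\max(8\cdot2^n,\,3Q,\,2^n/\eta)\rceil$.

Call $s_0$ *readable* if the fractional part of $s_0/8=2^nt$ is at least $\eta$. In that case, the fractional part of $2^it$ is at least $1/B$ for every $i\le n$. Otherwise, that of $2^nt$ would be less than $2^n/B\le\eta$.

Assume $s_0$ is readable. After the first instruction of round $i$, the register has integer part $Q+2q+y_i$, where $q$ is the current state. Its fractional part is that of $2^it$. The first test to succeed is the one with $j=2q+y_i$, and it replaces the integer part by $\pi_i(j)$. The register is then below $Q$, so no later test in that round succeeds.

All thresholds are integers, so the run is safe. It ends with 1 exactly when $P_y(\rho)=0$.

**The input $x=0$ is rejected.** The unshifted network has $s_0=4$, which is readable and gives $y=0$. It also has $\rho=0$, and $P_0(0)=-1$.

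**If an exact cover exists, there is a robust CFX.** Let $N$ be the integer whose digits form a solution, and take $x'=N/(2^n-1)$. Every realization has $s_0/8\in[N+1/4,N+3/4]$. The start value is therefore readable, and the run ends with 1 for every $\rho$. By Lemma 6, the unshifted network accepts $x'$, and $\operatorname{rob}(x')\ge1-\eta$.

**If no exact cover exists, no input is robust.** Fix any $x'\in[0,1]$. Conditioned on $u$, the value $s_0/8$ is uniform on an interval of length $1/4$. Hence $s_0$ is unreadable with probability at most $4\eta$. Given a readable $s_0$, the run ends with 1 with probability at most $\eta$. Adding the exceptional event of Lemma 6 gives $\operatorname{rob}(x')\le6\eta=\varepsilon$. ∎

### A.3 The proof of Theorem 2

Write $C$ with two-input NOR gates $1,\dots,N$ in topological order, with gate $N$ as the output. Add a wire from gate $N$ to a sink numbered $N+1$. Give position $g$ the place value $V_g=3^{N+1-g}$. For each input or gate $v$, let $W_v$ be the sum of $V_g$ over all wires from $v$ to a position $g$, counted with multiplicity.

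The program sets $s\leftarrow0$. For each input $v$, it sets $s\leftarrow s+W_v\beta_v$ with a fresh coin. For $g=1,\dots,N$, it then executes
$$
\begin{aligned}
s&\leftarrow s+W_g,\\
s&\leftarrow s-V_g\,[s>2V_g-1],\\
s&\leftarrow s-(V_g+W_g)\,[s>V_g-1].
\end{aligned}
$$

We claim that, before gate $g$ is processed, $s=\sum_{j\ge g}d_jV_j$, where $d_j\in\{0,1,2\}$ counts the true wires entering $j$ from inputs and processed gates. This holds for $g=1$.

For the inductive step, write $s=d_gV_g+r$. At most two wires enter each position, so $r+W_g<V_g$. If $d_g=0$, neither test succeeds, and the register becomes $r+W_g$. If $d_g\in\{1,2\}$, it becomes $r$. This is the required update for a NOR gate.

After the last gate, $s=C(\beta)$. Finish with $s\leftarrow1-s$. Take $w_0=b_0=0$, $x'=1$ and $B=3^{N+2}$. All tests compare integers, and every run is safe. Lemma 6 gives the stated approximation.

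For the consequence, we may assume $n\ge3$ and $C(0,\dots,0)=0$, so that the unshifted network accepts $x'$. Set $R=1-2^{-n-1}$ and $\eta=(1-R)^2$. If $C$ is unsatisfiable, then $\operatorname{rob}(x')\ge1-(1-R)^2$. If it is satisfiable, then $\operatorname{rob}(x')\le1-2^{-n}+\eta<R$. One call to the certifier decides which case holds. ∎

### A.4 The proof of Theorem 3

Constants in this subsection may depend on $k$. We first show that Algorithm 1 runs in polynomial time. Budgets with $\mathcal X_D=\emptyset$ can be discarded directly.

**Lemma 7 (Blocks and initialization).** *Given $z_{i-1}=z$, the possible values of $z_i$ form an interval $[f_i(z),g_i(z)]$, where $f_i,g_i$ are continuous and piecewise linear with $O(1)$ pieces. These functions, and the piecewise linear function $r_0$, can be computed in polynomial time.*

*Proof.* The possible values are a continuous image of a compact box of parameters. They therefore form an interval whose endpoints are continuous in $z$.

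A neuron with unshifted parameters $(w,b)$ and input vector $h$ can have precisely those pre-activations $v$ that satisfy
$$|v-w\cdot h-b|\le\delta(1+\|h\|_1).\tag{3}$$
Different neurons have disjoint parameters. Fix the signs of $z_{i-1}$ and of the at most $k$ intermediate pre-activations. The constraints (3) then become linear, and describe a polyhedron of constant dimension with $O(1)$ facets. Project it onto $(z_{i-1},z_i)$. The functions $f_i,g_i$ are the lower and upper boundaries of the union of these at most $2^{k+1}$ projections.

Now let $(w,b)$ be the parameters of the first neuron. By (3),
$$r_0(m)=\min_{x'\in\mathcal X_D}\bigl(|w\cdot x'+b-m|+\delta(1+\|x'\|_1)\bigr).$$
For the $\ell_1$ cost, write $\mathcal X=\prod_j\mathcal X^{(j)}$ and form the Minkowski sum
$$P=\sum_{j=1}^d\operatorname{conv}\{(w_jt,\ |t|,\ |t-x_j|):t\in\mathcal X^{(j)}\}\subset\mathbb R^3.$$
Each summand has at most four vertices. In fixed dimension, a Minkowski sum of polytopes given by their vertices can be computed in polynomial time [9]. By convexity of the absolute value,
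$$r_0(m)=\min\{|p_1+b-m|+\delta(1+p_2):p\in P,\ p_3\le D\}.$$
Its epigraph is thus a projection of an explicit polyhedron of fixed dimension, and is computable in polynomial time. For the $\ell_\infty$ cost, $\mathcal X_D$ is itself a box. We use it in place of $\mathcal X$ and omit the third coordinate. ∎

Fix a step $i$, and abbreviate $r=r_{i-1}$, $f=f_i$ and $g=g_i$. Blocks have disjoint parameters, so $I_i(x')=\Psi(I_{i-1}(x'))$, where
$$\Psi(I)=\bigl[\min\nolimits_I f,\ \max\nolimits_I g\bigr].$$
Define
$$J(m)=[\ell(m),u(m)]=[m-r(m),\,m+r(m)],\qquad \Psi(J(m))=[\ell^*(m),u^*(m)].$$
By (1), $r$ is 1-Lipschitz, so both $\ell$ and $u$ are nondecreasing. Also $r\ge\delta$, because the bias of $z_{i-1}$ can shift. Hence $\ell<u$.

Every $J(m)$ contains some $I_{i-1}(x')$. Conversely, every $I_{i-1}(x')$ contains $J(m)$ when $m$ is its midpoint. Since $\Psi$ preserves inclusion,
$$r_i(m')=\min_{m\in[-H,H]}\max\{m'-\ell^*(m),\ u^*(m)-m'\}.\tag{4}$$

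**Lemma 8 (Cutting).** *The interval $[-H,H]$ can be cut into $O(1)$ closed segments, on each of which one of the following holds:*

1. *the intervals $[\ell^*(m),u^*(m)]$ grow or shrink monotonically under inclusion;*
2. *for constants $\lambda,\lambda'>0$ and $c,c'$, either $(\ell^*,u^*)=(\lambda\ell+c,\ \lambda'u+c')$ or $(\ell^*,u^*)=(-\lambda u+c,\ -\lambda'\ell+c')$.*

*Proof.* For each breakpoint $t$ of $f$ or $g$, the sets $\{m:\ell(m)=t\}$ and $\{m:u(m)=t\}$ are intervals, possibly empty. Cut at their endpoints. In the interior of each resulting segment, the position of $\ell(m)$ and $u(m)$ relative to every breakpoint is fixed.

The minimum of $f$ on $J(m)$ is attained at a breakpoint or at an endpoint. Since $\ell<u$, a left endpoint that is not a breakpoint can be a minimizer only if $f$ has nonnegative slope there. For a right endpoint, the slope must be nonpositive. So $\ell^*$ is the minimum of some constants, at most one term $\lambda\ell+c$, and at most one term $-\lambda u+c$, each with its own $\lambda>0$.

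The difference of any two such terms is monotone in $m$. Cutting at the endpoints of the zero sets of these differences makes $\ell^*$ equal to a single term on each segment. In the same way, $O(1)$ more cuts make $u^*$ equal to a constant, to $\lambda'u+c'$, or to $-\lambda'\ell+c'$. These identities extend to the closed segments by continuity.

If either term is a constant, or the two terms move in opposite directions, case 1 holds. The two remaining combinations form case 2. ∎

For a segment $S$, let $r_S$ be the right-hand side of (4) with $m$ restricted to $S$. Then $r_i=\min_Sr_S$. Call a breakpoint a *convex corner* if the slope increases there.

**Lemma 9 (Growth).** *Each $r_i$ has polynomially many pieces, with coefficients of polynomial bit size, and can be computed from $r_{i-1}$ in polynomial time.*

*Proof.* In case 1 of Lemma 8, the smallest interval occurs at an endpoint of $S$. Then $r_S$ has two pieces, of slopes $-1$ and $1$.

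In case 2, identify a point $(m,r)$ with the interval $[m-r,m+r]$. Let $E_S$ be the set of intervals containing $J(m)$ for some $m\in S$. Because $r$ is 1-Lipschitz, $E_S$ is the epigraph of the function that agrees with $r$ on $S$, has slope $-1$ to its left, and has slope $1$ to its right.

The formula in case 2 defines an affine bijection of the plane that preserves inclusion of intervals in both directions. It therefore maps $E_S$ onto the epigraph of $r_S$. An affine bijection preserves the edges and convex corners of a region. In both cases, then, $r_S$ has at most two more pieces and two more convex corners than $r$ has inside $S$.

**Counting.** Let $\sigma=O(1)$ bound the number of segments. Let $c_i$ and $e_i$ be the numbers of convex corners and pieces of $r_i$. Together, the functions $r_S$ have at most $c_{i-1}+2\sigma$ convex corners and $e_{i-1}+3\sigma$ pieces.

At a convex corner of $r_i$, take a function $r_S$ attaining the minimum. Its left slope is at most that of $r_i$, and its right slope is at least that of $r_i$. So it has a convex corner there too, and
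$$c_i\le c_{i-1}+2\sigma.$$

Now cut the line at all convex corners of all the $r_S$. Each cut splits at most $\sigma$ pieces. Between consecutive cuts, all the $r_S$ are concave. Their minimum is therefore concave, and uses each line at most once. Hence
$$e_i\le e_{i-1}+3\sigma+\sigma(c_{i-1}+2\sigma).$$
Since $c_0\le e_0$, these recurrences give $e_i=O((i+1)e_0+i^2)$.

**Bit sizes.** In the $(\ell,u)$-plane, every cut in Lemma 8 occurs where the line of a piece of $r$ crosses a line determined by $f$, $g$ and $H$ alone. Every piece of $r_i$ lies either on an affine image of the line of an old piece, or on a line of slope $\pm1$ in the $(m,r)$-plane through an affine image of a cut point. The affine maps depend only on $f$ and $g$.

In homogeneous integer coordinates, each new line is thus obtained from *one* old line by a linear map whose entries have bit size polynomial in the original input. Bit sizes grow only additively from step to step. The cuts, affine images and lower envelope can consequently all be computed in polynomial time. ∎

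**Final part of the argument.** By (2) and Lemmas 7–9, we can decide in polynomial time whether a given box contains a 1-robust CFX of cost at most $D$. It remains to recover an exact optimum.

Let $Z$ be the closed set of values of $z_0$ from which no realization reaches a negative logit. Fix the signs of all hidden pre-activations. By (3), the values of $z_0$ that can reach a negative logit with these signs form an interval. Its finite endpoints are optimal values of linear programs of polynomial size. The complement of $Z$ is a finite union of such intervals, so the finite endpoints of the components of $Z$ have polynomial bit size.

A point $x'$ is 1-robust exactly when $I_0(x')$ lies in one component of $Z$. For a fixed component, minimizing the cost under this condition is a linear program, with auxiliary variables for absolute values. Hence the optimal cost and the lexicographically first optimal point both have polynomial bit size.

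Binary search on $D$, followed by rational reconstruction, finds the optimal cost or shows that no robust CFX exists. The same search on the upper bound of each coordinate of the box, fixing the coordinates in turn, finds the point. ∎
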